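# How Large Must a Network Be for Thompson Sampling to Explore?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for neural Thompson Sampling require networks whose size grows polynomially with the horizon $T$. This requirement is usually blamed on the neural tangent kernel analysis. We prove that it is necessary for exact posterior sampling, and we determine the exponent. Suppose there are $K$ arms, the input dimension is logarithmic in $T$, and the reward is a two-layer ReLU network with $m$ neurons. Over all priors on networks of size $p$ that cover this class, the best worst-case regret of Thompson Sampling is
$$\tilde\Theta\big(\sqrt{mKT}+mT/p\big).$$
Thus about $\sqrt T$ parameters are necessary and sufficient for optimal regret, even when the reward has two neurons. The upper bound follows from a general theorem that uses no linearization. In particular, every finite class $\mathcal F$ of bounded reward functions has a fixed prior under which standard Thompson Sampling attains the minimax regret $\tilde O(\sqrt{KT\log|\mathcal F|})$ on every context sequence.

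## 1 Introduction

Thompson Sampling (TS) draws a reward model from the posterior and acts greedily on it (Thompson, 1933). With a neural network as the model, it is the ideal that many deep exploration methods try to approximate (Blundell et al., 2015; Riquelme et al., 2018).

Zhang, Zhou, Li and Gu (2021) analyzed one such approximation, NeuralTS. It perturbs the predicted reward of each arm independently, and has regret $\tilde O(\tilde d\sqrt T)$, where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK). Their proof needs a width polynomial in $T$. They attribute this to the limitations of NTK theory and leave the gap with practice open. They also ask for the rate $\sqrt{dT}$ with finitely many arms, and for results outside the kernel regime.

These questions are unresolved even if we can sample from the exact posterior. For general reward classes, Li (2013) obtained $T^{2/3}$ regret by adding forced exploration. Zhang (2022) showed that standard TS with a uniform prior on a class $\mathcal F$ can have linear regret up to time $|\mathcal F|$. He recovered the optimal rate by adding a "feel-good" bonus to the log-likelihood. This leaves open whether standard TS can be optimal with a better prior, and how large its model would have to be.

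We answer both questions, in three steps.

First, we show that a change of prior suffices. Take any prior on bounded functions and add a small heavy-tailed random offset at every context. Exact TS then has frequentist regret $\tilde O(\sqrt{K\kappa T})$, where $e^{-\kappa}$ is roughly the mass that the original prior puts near the true reward. For a network of bounded depth, $\kappa$ is its number of parameters up to logarithms.

Second, we show that about $\sqrt T$-wise independence of the offsets is enough, even after conditioning on $T$ observations. The enlarged model is therefore a ReLU network with about $\sqrt T$ additional weights.

Third, we prove that this size cannot be reduced. A prior that puts mass $e^{-A}$ near each $m$-neuron network suffers regret $\Omega(\min\{T,mT/A\})$ on one of them. The reason is that a small model generalizes: after many poor contexts, its posterior samples predict that unseen contexts are poor too, and exploration stops.

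**Notation.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\Lambda=\log(8T)$, and assume $T\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde on $O,\Omega,\Theta$ hides logarithmic factors. For a probability measure $P$, the expectation of $\phi$ is $P[\phi]$.

## 2 Problem Setting and Proposed Algorithm

In round $t\in[T]$ the agent sees contexts $x_{t,1},\dots,x_{t,K}\in\mathcal X$ and pulls an arm $a_t$. The contexts are fixed in advance, but are otherwise arbitrary and may repeat. Write $x_t=x_{t,a_t}$. The reward is $r_t=h(x_t)+\xi_t$, where $h:\mathcal X\to[-1,1]$ is unknown. The noise is drawn from a law that may depend on the observed history and on $a_t$, and that satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_t)\Big).$$

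> **Algorithm 1: Thompson Sampling, $\mathrm{TS}(\Pi,\nu)$**
>
> **Input:** a prior $\Pi$ on functions $g:\mathcal X\to\mathbb R$, and a noise level $\nu$.
>
> For $t=1,\dots,T$:
> 1. Draw $g_t$ from the law proportional to $\exp\big(-\frac1{2\nu^2}\sum_{i<t}(g(x_i)-r_i)^2\big)\,\Pi(dg)$.
> 2. Pull $a_t=\arg\max_a g_t(x_{t,a})$, breaking ties by smallest index.

Our proposal concerns only the prior. For $\eta\in[1/T,1]$, define a law $\rho$ on $\eta\mathbb Z\cap[-4,4]$ by
$$\rho(j\eta)=\tfrac1{16}\,4^{-\lfloor\log_2|j|\rfloor},\qquad 1\le|j|\le4/\eta,$$
with the remaining mass at zero. It satisfies
$$\rho(0)\ge\frac34,\qquad \sum_y|y|\rho(y)\le\Lambda\eta,\qquad \frac{\eta^2}{16y^2}\le\rho(y)\le\frac{\eta^2}{4y^2}\quad(y\in\eta\mathbb Z,\ 0<|y|\le4).\tag{1}$$

Let $\pi$ be a *base prior* on functions $f:\mathcal X\to[-1,1]$. An *$(\eta,N)$-enlargement* of $\pi$ is the law of $g=f+\zeta$, where $f\sim\pi$, the function $\zeta$ is independent of $f$, and the values $\zeta(x)$ are $N$-wise independent with law $\rho$. The case $N=\infty$ means full independence.

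Two comments explain this choice. First, an offset exceeds $\Delta\in[\eta,2]$ with probability about $\eta/\Delta$. This imitates inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

Second, the offsets act on the scalar reward of each arm, like the noise in NeuralTS. Here, however, they belong to the model and are updated by Bayes' rule. They can absorb the evidence against a wrong $f$, and the data can rule them out. The analysis must control both effects.

## 3 Regret Analysis

We measure a prior by a standard smoothed version of its mass near the truth.

**Definition 3.1.** Given $h$ and the contexts, let $D(g)=\sum_{t=1}^T\max_a\big(g(x_{t,a})-h(x_{t,a})\big)^2$. The *complexity* of a prior $\Pi$ is
$$\kappa(\Pi)=-\log\mathbb E_{g\sim\Pi}\,e^{-D(g)}.$$

In particular, $\Pi(D\le1)\ge e^{-A}$ implies $\kappa(\Pi)\le A+1$.

For statements about networks we take $\mathcal X=\{-1,1\}^d$, which can encode any finite-precision input. Let $\mathcal H_m$ be the class of functions
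$$x\mapsto\sum_{i=1}^m c_i\,\mathrm{ReLU}(\langle w_i,x\rangle+b_i),\qquad |c_i|\le1,\quad\|w_i\|_\infty\le1,\quad|b_i|\le d,$$
clipped to $[-1,1]$.

**Definition 3.2.** A *network prior of size $p$* is the law of a feedforward ReLU network, of any architecture, with at most $p$ weights and biases. These are arbitrary functions of $p$ independent fair bits. The prior *covers* a class if every member of the class is within uniform distance $1/T$ of a function in its support.

Let $\mathfrak R(p)$ be the infimum of the worst-case regret of $\mathrm{TS}(\Pi,\nu)$ over network priors $\Pi$ of size $p$ that cover $\mathcal H_m$, and over $\nu^2\in[1,8\Lambda]$. The worst case is taken over $h\in\mathcal H_m$, the contexts and the noise.

**Theorem 3.3 (Size and regret).** Let $m,K\ge2$, $T\ge\max\{C,mK\}$, $d\ge3\log_2T$ and $p\ge C(m+K)d^4$. Then
$$\frac c{\log T}\Big(\sqrt{mKT}+\frac{mT}p\Big)\ \le\ \mathfrak R(p)\ \le\ Cd^7\Big(\sqrt{mKT}+\frac{mT}p\Big).$$

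For $d=O(\log T)$ the two sides agree up to logarithms, and the critical size is $\sqrt{mT/K}$. Each side follows from a more general result.

**Theorem 3.4 (Upper bound).** Let $\mathcal X$, $h$ and the base prior $\pi$ be arbitrary, and let $\nu^2=8\Lambda$. Let $\Pi$ be an $(\eta,N)$-enlargement of $\pi$ with $N\ge K+C(\Lambda\eta T+\kappa(\pi))$. Then $\mathrm{TS}(\Pi,\nu)$ satisfies
$$R_T\le C\Lambda^{5/2}K\eta T+C\Lambda^{3/2}\,\frac{\kappa(\pi)}\eta.$$

For the lower bound, fix $x_\circ\in\{-1,1\}^d$. Let $\mathcal N_m$ consist of the functions $\frac12\mathbf 1_{\{x_\circ\}}+\mathbf 1_S$ with $|S|\le m-1$ and $x_\circ\notin S$. Since $\mathrm{ReLU}(\langle z,x\rangle-d+1)=\mathbf 1\{x=z\}$ on the cube, $\mathcal N_m\subset\mathcal H_m$.

**Theorem 3.5 (Lower bound).** Let $m,K\ge2$, $T\ge C$, $d\ge3\log_2T$ and $A\ge\log T$. Let $\Pi$ be any prior with $\kappa(\Pi)\le A$ for every $h\in\mathcal N_m$ and every context sequence. If $1\le\nu^2\le cT/A$, then on some noiseless instance with $h\in\mathcal N_m$, $\mathrm{TS}(\Pi,\nu)$ has
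$$R_T\ge c\min\{T,\ mT/A\}.$$

**Remark 3.6 (General classes).** Suppose a bound $\kappa(\pi)\le\bar\kappa$ is known, with $1\le\bar\kappa\le T/K$. Taking $\eta=\sqrt{\bar\kappa/(KT)}$ gives $R_T=\tilde O(\sqrt{K\bar\kappa T})$.

- For the uniform prior on a finite class $\mathcal F\ni h$, we may take $\bar\kappa=1+\log|\mathcal F|$. This matches the lower bound of Agarwal et al. (2012) up to logarithms.
- For a clipped ReLU architecture of depth $L$ with $s$ parameters in $[-W,W]$, $W\ge1$, independent uniform weights give $\bar\kappa=O(sL\log(sWT))$. Hence $R_T=\tilde O(\sqrt{KsLT})$ for every reward that the architecture represents.

**Remark 3.7 (The NTK setting).** Let $\mathbf H$ be the NTK matrix of the $TK$ contexts and $\mathbf h$ the vector of their mean rewards. Let $\pi$ be the Gaussian law $N(0,\mathbf H)$, clipped to $[-1,1]$. A Gaussian integral gives
$$\kappa(\pi)\le\tfrac12\log\det(\mathbf I+2\mathbf H)+\mathbf h^\top(\mathbf I+2\mathbf H)^{-1}\mathbf h.$$
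In the notation of Zhang et al. (2021) this is $\tilde O(\tilde d+B^2)$. The regret is then $\tilde O\big(\sqrt{K(\tilde d+B^2)T}\big)$, which has the desired square-root dependence on $\tilde d$. It pays $\sqrt K$ where NeuralTS pays only logarithmically in $K$.

**Remark 3.8 (Gaussian weights).** Theorem 3.5 also applies to continuous priors. Take $d=\lceil3\log_2T\rceil$ and a two-layer network of width $M\ge2$ with independent standard Gaussian weights and biases, with or without the output factor $M^{-1/2}$. Each $h\in\mathcal N_2$ is represented by a parameter vector of squared norm $O(M+d^2)$. Changing every parameter by at most $(MT)^{-C}$ keeps $D\le1$, so we may take $A=CM\log^2(MT)$. For $\nu$ in the stated range, the worst-case regret is therefore $\tilde\Omega(T/M)$. At any fixed width it is nearly linear.

## 4 Proof of the Main Theorems

This section states the supporting lemmas and derives the theorems from them. The lemmas are proved in Appendix A.

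### 4.1 The upper bound

Let $\beta=\nu^{-2}=1/(8\Lambda)$ and $\kappa=\kappa(\pi)$. We first study the fully independent enlargement $\Pi^\infty$.

If $v=g(x_t)-h(x_t)$, the likelihood of $g$ relative to $h$ in round $t$ is
$$\ell_t(v)=\exp\big(\beta(\xi_tv-v^2/2)\big).$$
Suppose that after $t$ rounds a context $x$ has been pulled $n_{t,x}$ times, with total noise $Y_{t,x}$. These pulls contribute the factor
$$w_{t,x}(v)=\exp\Big(\frac{zv}\sigma-\frac{v^2}{2\sigma^2}\Big),\qquad \sigma=\sigma_{t,x}=\frac\nu{\sqrt{n_{t,x}}},\quad z=\frac{Y_{t,x}}{\nu\sqrt{n_{t,x}}}.\tag{2}$$
For an unpulled context we set $\sigma=\infty$, $z=0$ and $w\equiv1$. Let $\mathcal G_t$ be the event that $|z|\le1$ for all contexts at all times up to $t$.

**Lemma 4.1.** $\Pr(\mathcal G_T)\ge1-1/T$.

For $w$ as in (2) and $|u|\le2$, define
$$W(u)=\sum_y\rho(y)\,w(u+y),\qquad P_u(v)=\frac{\rho(v-u)\,w(v)}{W(u)}.$$
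The law $P_u$ is supported in $[-6,6]$. Write $u_x=f(x)-h(x)$. The posterior $\pi_t$ of $f$ is proportional to $M_t(f)\,\pi(df)$, where
$$M_t(f)=\prod_x\frac{W_{t,x}(u_x)}{W_{t,x}(0)}.\tag{3}$$
Given $f$, the errors $g(x)-h(x)$ are independent across contexts, with laws $P_{u_x}$.

The next lemma shows that an error $u$ of the base model acts like an error of size $\min\{|u|,\sigma\}$.

**Lemma 4.2.** Let $|z|\le1$, $|u|\le2$ and $\delta=\min\{|u|,\sigma\}$.

(a) $P_u\big[(|v|-4\sqrt\Lambda\,\delta)_+\big]\le C\Lambda\eta$.

(b) If $\delta\ge\eta$, then $P_u(v\ge0)\ge c\eta/\delta$.

(c) Let $\psi$ be twice continuously differentiable on $[-6,6]$, with $\psi(0)=\psi'(0)=0$, $|\psi''|\le C_0$ and $\psi(v)\ge c_0v^2$. Then, with constants depending only on $c_0,C_0>0$,
$$c\delta^2-C\Lambda^2\eta^2\le P_u[\psi]-P_0[\psi]\le C\Lambda\delta^2+C\Lambda^2\eta^2.$$

Part (c) is the key estimate. The offsets have variance of order $\eta$. A direct online regression bound would therefore allow a total squared error of $\eta T$, whereas we can afford only about $\eta^2T$. The denominator in (3) cancels this first-order cost.

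**Lemma 4.3.** In the setting of Lemma 4.2, let $\ell(v)=\exp(\beta(\xi v-v^2/2))$, where $\xi$ is $1$-sub-Gaussian. Then
$$\mathbb E\frac{P_u[\ell]}{P_0[\ell]}\le1-\frac{c\delta^2}\Lambda+C\Lambda\eta^2,\qquad \mathbb E\frac{P_0[\ell]}{P_u[\ell]}\le1+Cu^2+C\Lambda\eta^2.$$

Condition on the history before round $t$. Let $q_{t,a}$ be the probability of pulling arm $a$, and let $\Delta_t$ be the expected regret of the round. Define
$$\delta_{t,a}(f)=\min\{|u_{x_{t,a}}|,\ \sigma_{t-1,x_{t,a}}\},\qquad I_t=\sum_aq_{t,a}\,\pi_{t-1}[\delta_{t,a}^2].$$

**Lemma 4.4.** $\mathbb E\sum_t\mathbf 1(\mathcal G_{t-1})I_t\le C\Lambda\kappa+C\Lambda^2\eta^2T$.

**Lemma 4.5.** On $\mathcal G_{t-1}$, we have $\Delta_t\le CK\Lambda\eta+C\sqrt\Lambda\,I_t/\eta$.

The last step removes full independence.

**Lemma 4.6.** Under the assumptions of Theorem 3.4, the histories of $\mathrm{TS}(\Pi,\nu)$ and $\mathrm{TS}(\Pi^\infty,\nu)$ can be coupled to agree with probability at least $1-5/T$.

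*Proof of Theorem 3.4.* The regret of a round is at most $2$. By Lemmas 4.1, 4.4 and 4.5, the regret under $\Pi^\infty$ is at most
$$2+CK\Lambda\eta T+\frac{C\sqrt\Lambda}\eta\big(\Lambda\kappa+\Lambda^2\eta^2T\big).$$
By Lemma 4.6, passing to $\Pi$ adds at most $10$. The additive constants are absorbed because $\eta T\ge1$. ∎

### 4.2 The lower bound

*Proof of Theorem 3.5.* By duplicating arms we may assume $K=2$. Let $C_1=2560$ and $c_1=1/(40C_1)$, and set
$$n_0=\lfloor T/4\rfloor,\qquad \gamma=\frac{C_1\nu^2A}T,\qquad n=\Big\lfloor\frac{c_1T}A\Big\rfloor,\qquad J=\min\Big\{m-1,\Big\lfloor\frac T{2n}\Big\rfloor\Big\}.$$
We assume $\nu^2\le c_1T/(4A)$, so that $\gamma\le1$ and $n\ge2\nu^2$.

**The instance.** Draw $y_1,\dots,y_{n_0},z_1,\dots,z_J$ independently and uniformly from the cube. The rounds come in the following order.

1. In round $i\le n_0$, both arms have context $y_i$ and reward $0$.
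2. In the next $n_0$ rounds, both arms have context $x_\circ$ and reward $1/2$.
3. There are $J$ phases of $n$ rounds. Phase $j$ offers $x_\circ$, with reward $1/2$, and $z_j$, with reward $1$.
4. All remaining rounds offer only $x_\circ$.

Let $\mathcal D$ be the event that $x_\circ$ and all the sampled points are distinct. It has probability at least $1-T^22^{-d}\ge1-1/T$. On $\mathcal D$, the rewards are the values of a function in $\mathcal N_m$.

**Posterior samples are rarely optimistic.** Call $g$ *tame* if $|g(x_\circ)-\frac12|\le\frac18$ and if $|g|>\frac14$ on at most a fraction $\gamma$ of the cube. The likelihood of the first $2n_0$ rounds is
$$V(g)=\exp\Big(-\frac1{2\nu^2}\Big[\sum_ig(y_i)^2+n_0\big(g(x_\circ)-\tfrac12\big)^2\Big]\Big).$$
If $g$ is not tame, then, using $n_0\ge T/5$,
$$\mathbb E\,V(g)\le\max\Big\{e^{-n_0/(128\nu^2)},\ \Big(1-\frac\gamma{64\nu^2}\Big)^{n_0}\Big\}\le e^{-\gamma n_0/(128\nu^2)}\le e^{-4A}.$$
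By Markov's inequality, the event $\mathcal E=\{\Pi[V\,\mathbf 1(\text{not tame})]\le e^{-3A}\}$ has probability at least $1-1/T$.

All later likelihood factors are at most one. On $\mathcal D$, the normalizing constant of the posterior is at least $e^{-\kappa(\Pi)}\ge e^{-A}$, whichever arms are pulled. So on $\mathcal D\cap\mathcal E$, after round $2n_0$ and for every sequence of pulls, the posterior probability of not being tame is at most $T^{-2}$.

**Each phase is likely to be lost.** Fix $j$ and $0\le\tau<n$. Let $\hat\Pi_\tau$ be the posterior given the actual history before phase $j$, followed by $\tau$ pulls of $x_\circ$. It is independent of $z_j$. Therefore
$$b_\tau=\hat\Pi_\tau\big(g\text{ is tame and }|g(z_j)|>\tfrac14\big)\quad\text{satisfies}\quad\mathbb E\,b_\tau\le\gamma.$$

Suppose $z_j$ was pulled $l\le\nu^2$ times in the first $\tau$ rounds of the phase. The actual posterior is then $\hat\Pi_\tau$ reweighted by
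$$\exp\Big(\frac l{2\nu^2}\Big[\big(g(x_\circ)-\tfrac12\big)^2-\big(g(z_j)-1\big)^2\Big]\Big).$$
This factor is at most $e^{1/128}$ for tame $g$. It is at least $e^{-25/32}$ for tame $g$ with $|g(z_j)|\le\frac14$, and every such $g$ prefers $x_\circ$. On $\mathcal D\cap\mathcal E$, these last functions have $\hat\Pi_\tau$-mass at least $1/2$ whenever $b_\tau\le1/4$. The next pull is thus $z_j$ with probability at most $T^{-2}+5b_\tau$. The same bound is trivial when $b_\tau>1/4$.

Let $L_j$ be the number of pulls of $z_j$ in the phase. Summing over $\tau$ gives
$$\mathbb E\big[\min\{L_j,\nu^2\}\,\mathbf 1(\mathcal D\cap\mathcal E)\big]\le n(T^{-2}+5\gamma)\le\nu^2/4.$$
Hence, with probability at least $3/4-2/T\ge1/2$, the event $\mathcal D$ holds and $L_j<\nu^2\le n/2$. In that case the phase has regret at least $n/4$.

The expected total regret on $\mathcal D$ is therefore at least $Jn/8\ge c\min\{T,mT/A\}$. Some realization of the points in $\mathcal D$ attains this value. ∎

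### 4.3 The size of the network

**Lemma 4.7.** On $\{-1,1\}^d$ there is a network prior of size $O(N(d+\Lambda)^2)$ whose values are $N$-wise independent with law $\rho$. Its support contains the zero function.

*Proof of Theorem 3.3.* For the upper bound, let $\pi$ draw the parameters of $\mathcal H_m$ independently and uniformly from grids of mesh $(mdT)^{-C}$, each having a power of two points. Then $\pi$ covers $\mathcal H_m$. Its size and $\kappa(\pi)$ are both $O(md\log(mdT))=O(md^2)$.

Add the network of Lemma 4.7, with $N=\lceil K+C(d\eta T+md^2)\rceil$. The sum still covers $\mathcal H_m$, and its size is at most $Cd^2(K+md^2+d\eta T)$. Choose
$$\eta=\min\Big\{\sqrt{\frac m{KT}},\ \frac{cp}{d^3T}\Big\}.$$
The assumptions ensure that $\eta\in[1/T,1]$ and that the size is at most $p$. Theorem 3.4 gives the stated bound.

For the lower bound we use a standard fact (Auer et al., 2002; Lattimore and Szepesvári, 2020, Chapter 15). Consider $n\ge K$ rounds of a $K$-armed bandit with standard Gaussian noise, in which a uniformly random arm has mean $\frac14\sqrt{K/n}$ and the others have mean zero. Every algorithm has expected regret at least $c\sqrt{Kn}$. Run $m$ independent copies on disjoint contexts, with $n=\lfloor T/m\rfloor$. The reward lies in $\mathcal H_m$, so $\mathfrak R(p)\ge c\sqrt{mKT}$.

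A covering prior of size $p$ has $\kappa(\Pi)\le p\log2+1\le p$. If $8\Lambda\le cT/p$, Theorem 3.5 gives $\mathfrak R(p)\ge cmT/p$. Otherwise $mT/p\le Cm\Lambda\le C\Lambda\sqrt{mKT}$, and the preceding bound suffices. ∎

## 5 Related Work

**Neural bandits.** NeuralUCB (Zhou et al., 2020) and NeuralTS linearize a very wide network. Deb et al. (2023) show that the resulting bounds can be linear in $T$, and use online regression instead. Wenger et al. (2023) question empirically whether practical widths are in the kernel regime. Theorem 3.5 is a lower bound on actual regret in terms of model size, and it allows unlimited computation.

**General reward classes.** The rate $\sqrt{KT\log|\mathcal F|}$ is attained by SquareCB (Foster and Rakhlin, 2020) and by Feel-Good TS (Zhang, 2022). Li, Zhao and Gu (2026) study high-probability bounds for the latter. Xu and Zeevi (2023) derive frequentist algorithms by optimizing a new belief in each round. These methods change the decision rule or the update, whereas Theorem 3.4 changes only the initial prior. Inequality (6) below is the decoupling argument of Russo and Van Roy (2016) and Zhang (2022).

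**The role of the prior.** Frequentist bounds for linear TS typically inflate the posterior variance by a factor of the dimension (Agrawal and Goyal, 2013), and TS can fail without inflation (Hamidi and Bayati, 2020). Our variance $\nu^2$ is logarithmic in $T$. Honda and Takemura (2014) show that the optimality of TS depends on the prior. Liu and Li (2016) quantify the harm of putting little mass on the truth. Theorem 3.5 shows that putting much mass on every candidate truth is also harmful. Its tameness step is a posterior contraction argument in the style of Ghosal et al. (2000). Per-arm random effects on top of a shared model appear in hierarchical TS (Wan et al., 2023).

**Limited independence.** Lemma 4.6 builds on the inclusion–exclusion method of Even et al. (1998), which we adapt to unbounded, data-dependent likelihoods. Lemma 4.7 uses polynomial hashing (Wegman and Carter, 1981).

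## 6 Conclusions

Standard Thompson Sampling can be minimax optimal, up to logarithms, for neural network rewards outside the kernel regime. To achieve this, its model must be much larger than the network it is learning. For a reward with a constant number of neurons and a constant number of arms, the critical size is about $\sqrt T$.

The results have three limitations. First, they concern exact posterior sampling. We do not claim that it can be implemented efficiently, and the lower bound does not apply to the Gaussian approximation used by NeuralTS itself. Second, the lower bound needs the prior to put mass near every candidate reward, so priors that deliberately exclude the truth are not covered. Third, our optimal prior is engineered and depends on $T$. It remains open whether a fully connected network with independent heavy-tailed weights attains the same trade-off.

## A Proof of Lemmas in Section 4

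Let $Q(df)=e^{\kappa-D(f)}\pi(df)$. This is a probability measure. Its definition and Jensen's inequality give, for positive $F$,
$$Q[D]+\mathrm{KL}(Q\|\pi)=\kappa,\qquad \log\pi[F]\ge Q[\log F]-\mathrm{KL}(Q\|\pi).\tag{4}$$

### A.1 Proof of Lemma 4.1

Fix $i,n\in[T]$. Consider the first $n$ pulls of the $i$-th distinct context to be pulled. Whether round $t$ is one of them is known before $\xi_t$ is drawn. By the martingale Chernoff bound, their total noise exceeds $\nu\sqrt n$ in absolute value with probability at most $2e^{-\nu^2/2}=2(8T)^{-4}$. Take a union bound over $(i,n)$. ∎

### A.2 Proof of Lemma 4.2

Let $\zeta\sim\rho$. Since $|z|\le1$, we have $w(v)\le\exp(1-v^2/(4\sigma^2))$ everywhere, and $w(v)\ge c$ for $|v|\le2\sigma$. The law $P_u$ lives on the lattice $u+\eta\mathbb Z$. A closed interval of length $l\ge\eta$ contains between $l/(2\eta)$ and $2l/\eta$ lattice points. Also,
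$$W(u)\le C\ \text{ always},\qquad W(u)\ge\tfrac34w(u)\ge c\ \text{ if }|u|\le\sigma.$$

**Part (a).** If $|u|\le\sigma$, then $P_u$ is at most $C$ times the law of $u+\zeta$. The claim follows from $\mathbb E|\zeta|\le\Lambda\eta$.

If $|u|>\sigma$, choose a lattice point $v_0$ with $|v_0|\le\eta$. Then $\rho(v_0-u)\ge\eta^2/256$ and $w(v_0)\ge\exp(-\frac12-\eta^2/\sigma^2)$. For $|v|>2\eta+4\sqrt\Lambda\,\sigma$ we have $w(v)/w(v_0)\le e^{3/2-4\Lambda}$. Since $\eta\ge1/T$,
$$P_u\big(|v|>2\eta+4\sqrt\Lambda\,\sigma\big)\le256\,e^{3/2}\eta^{-2}(8T)^{-4}\le\eta^2.\tag{5}$$
As $|v|\le6$, this proves (a).

**Part (b).** Each lattice point $v\in[0,\delta]$ has $|v-u|\le2|u|\le4$ and $w(v)\ge c$. By (1),
$$\sum_{v\ge0}\rho(v-u)w(v)\ge c\,\frac\delta\eta\cdot\frac{\eta^2}{u^2}=\frac{c\eta\delta}{u^2}.$$
It remains to show $W(u)\le C\delta^2/u^2$. This is clear when $\delta=|u|$.

Suppose $\eta\le\delta=\sigma<|u|$. The points with $|v|\ge|u|/2$ contribute at most $\exp(1-u^2/(16\sigma^2))\le C\sigma^2/u^2$. The other points have $\rho(v-u)\le\eta^2/u^2$, and the sum of $w$ over the lattice is at most $C\sigma/\eta$. They contribute at most $C\eta\sigma/u^2\le C\sigma^2/u^2$.

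**Part (c).** Put $\phi=\psi w$. Then $\phi(0)=0$, and the Gaussian form of $w$ gives
$$|\phi''|\le C\big(w+|v||w'|+v^2|w''|\big)\le C,\qquad 0\le\phi(v)\le C\sigma|v|,\qquad|w'|\le C/\sigma.$$

First let $|u|\le\sigma$. Write
$$P_u[\psi]-P_0[\psi]=\frac{\phi(u)}{W(u)}+\frac{\mathbb E[\phi(u+\zeta)-\phi(u)-\phi(\zeta)]}{W(u)}+\mathbb E\phi(\zeta)\Big(\frac1{W(u)}-\frac1{W(0)}\Big).$$
The first term lies between $cu^2$ and $Cu^2$. The bound on $\phi''$ gives $|\phi(u+\zeta)-\phi(u)-\phi(\zeta)|\le C|u||\zeta|$, so the second term has absolute value at most $C|u|\Lambda\eta$. The third vanishes if $\sigma=\infty$. Otherwise its absolute value is at most $C\sigma\Lambda\eta\cdot|u|/\sigma$. Both claims follow by the AM–GM inequality.

Now let $|u|>\sigma$. The upper bound follows from (5) and $0\le\psi(v)\le Cv^2$. For the lower bound, note that $P_0[\psi]\le C\sigma\Lambda\eta$. If $\sigma<\eta$, this and $P_u[\psi]\ge0$ suffice.

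If $\sigma\ge\eta$, the points with $|v|<\sigma/2$ have $|v-u|\ge|u|/2$, so they contribute at most $C\eta\sigma/u^2$ to $W(u)$. The points in $\mathrm{sign}(u)\cdot[\sigma/2,3\sigma/2]$ have $|v-u|\le|u|$, so they contribute at least $c\eta\sigma/u^2$. Thus $P_u(|v|\ge\sigma/2)\ge c$, and
$$P_u[\psi]-P_0[\psi]\ge c\sigma^2-C\sigma\Lambda\eta.$$
Apply AM–GM once more. ∎

### A.3 Proof of Lemma 4.3

Define $\psi(v)=(1-\mathbb E\ell(v))/\beta$. Sub-Gaussianity implies $\mathbb E\xi=0$ and $\mathbb E\ell(v)\le e^{-\beta v^2/4}$. So $\psi(0)=\psi'(0)=0$ and $\psi(v)\ge cv^2$ on $[-6,6]$. The second derivative $\psi''(v)=\mathbb E[(1-\beta(\xi-v)^2)\ell(v)]$ is bounded there by an absolute constant. Hence Lemma 4.2(c) applies.

Let $X_u=P_u[\ell]$, so that $\mathbb EX_u=1-\beta P_u[\psi]$. Let $\mu_u=P_u[|v|]$. By Lemma 4.2(a),
$$\mu_u\le C(\sqrt\Lambda\,\delta+\Lambda\eta),\qquad\mu_0\le C\Lambda\eta.$$
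Set $\Xi=e^{2(|\xi|+3)}$, which satisfies $\mathbb E\Xi^3\le C$. On $[-6,6]$ we have $\ell\ge1/\Xi$ and $|\ell(v)-1|\le\beta|v|\Xi$. Taking expectations in the identity
$$\frac{X_u}{X_0}=1+(X_u-X_0)+\frac{(X_u-X_0)(1-X_0)}{X_0}$$
gives
$$\mathbb E\frac{X_u}{X_0}\le1-\beta\big(P_u[\psi]-P_0[\psi]\big)+C\beta^2(\mu_u+\mu_0)\mu_0.$$
The last term is at most $C\beta(\delta\Lambda\eta+\Lambda^2\eta^2)$. The first claim now follows from Lemma 4.2(c), AM–GM and $\beta=1/(8\Lambda)$.

Exchanging $u$ and $0$ gives
$$\mathbb E\frac{X_0}{X_u}\le1+\beta\big(P_u[\psi]-P_0[\psi]\big)+C\beta^2(\mu_u+\mu_0)\mu_u\le1+C\beta(\Lambda\delta^2+\Lambda^2\eta^2).$$
Since $\delta\le|u|$, this is the second claim. ∎

### A.4 Proof of Lemma 4.4

Let $\Phi_t=\log\pi[M_t]$, so $\Phi_0=0$. Only the factor of $x_t$ in (3) changes in round $t$. Thus
$$\frac{M_t(f)}{M_{t-1}(f)}=\frac{P_u[\ell_t]}{P_0[\ell_t]},\qquad \Phi_t-\Phi_{t-1}=\log\pi_{t-1}\Big[\frac{M_t}{M_{t-1}}\Big],$$
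where $u=u_{x_t}$ and $P_u$ is formed from $w_{t-1,x_t}$. The logarithm of the ratio is at most $2(|\xi_t|+3)$ in absolute value, so all expectations below exist.

Let $\tau$ be the last $t\le T$ for which $\mathcal G_{t-1}$ holds, so that $\{t\le\tau\}=\mathcal G_{t-1}$. Use $\log y\le y-1$ and the first bound of Lemma 4.3, and average over $a_t$. This gives
$$\mathbb E\Phi_\tau\le-\frac c\Lambda\,\mathbb E\sum_t\mathbf 1(\mathcal G_{t-1})I_t+C\Lambda\eta^2T.$$

Along every history, $\sum_tu_{x_t}^2\le D(f)$. The second bound of Lemma 4.3 therefore gives $\mathbb E\log M_\tau(f)\ge-CD(f)-C\Lambda\eta^2T$ for each $f$. By (4),
$$\mathbb E\Phi_\tau\ge-C\kappa-C\Lambda\eta^2T.$$
Combining the two bounds proves the lemma. ∎

### A.5 Proof of Lemma 4.5

We condition on the history and drop the index $t$. Among arms with equal contexts, only the first can be pulled, so we may assume the contexts are distinct. Let $a^*$ be an optimal arm. Write $h_a$ and $g_a$ for the true and sampled rewards of arm $a$, each minus $h(x_{t,a^*})$. Put $v_a=g_a-h_a$.

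Let $b$ be a random arm with law $q$, coupled arbitrarily with a posterior draw $(f,g)$. By Lemma 4.2(a) and two applications of Cauchy–Schwarz,
$$\mathbb E|v_b|\le4\sqrt\Lambda\sum_a\sqrt{q_a\,\mathbb E\delta_a^2}+C_2K\Lambda\eta\le4\sqrt{\Lambda KI}+C_2K\Lambda\eta=:\Gamma.\tag{6}$$
Here $C_2\ge4$ is a valid constant for Lemma 4.2(a). Since $\sqrt{\Lambda KI}\le K\Lambda\eta+I/\eta$, the lemma holds if $\Delta<40\Gamma$. Assume from now on that $\Delta\ge40\Gamma$.

**Most samples are pessimistic.** Let $g,g'$ be independent posterior draws, with greedy arms $a,a'$ and maxima $G,G'$. We have $G=h_a+v_a$ and $\mathbb Eh_a=-\Delta$, so $|\mathbb EG+\Delta|\le\Gamma$. Moreover, $G'-G\le v'_{a'}-v_{a'}$, so (6) gives $\mathbb E(G'-G)_+\le2\Gamma$. By symmetry and Jensen's inequality, $\mathbb E|G-\mathbb EG|\le4\Gamma$. Hence $\mathbb E|G+\Delta|\le5\Gamma$, and
$$\Pr(G\le-\Delta/2)\ge3/4.\tag{7}$$

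On this event $|v_{a^*}|\ge\Delta/2$. Let $\bar\delta=\mathbb E\delta_{a^*}$. Lemma 4.2(a) gives $3\Delta/8\le4\sqrt\Lambda\,\bar\delta+\Gamma$, and therefore
$$\Delta\le12\sqrt\Lambda\,\bar\delta.\tag{8}$$

**The optimal arm is still explored.** If $G\le-\Delta/2$ and $\delta_{a^*}<\eta$, then $|v_{a^*}|-4\sqrt\Lambda\,\delta_{a^*}\ge\Delta/4$. By Lemma 4.2(a), this has probability at most $4\Gamma/\Delta\le1/10$. Together with (7) and Markov's inequality, this shows that
$$\mathcal A=\{g_k<0\text{ for all }k\ne a^*\}\cap\{\eta\le\delta_{a^*}\le4\bar\delta\}$$
has probability at least $\frac34-\frac1{10}-\frac14=\frac25$.

The event $\mathcal A$ depends only on $f$ and on the values at the other arms. Given these, $v_{a^*}$ has law $P_u$ for the corresponding $u$. On $\mathcal A$, Lemma 4.2(b) shows that $v_{a^*}\ge0$ with probability at least $c\eta/\bar\delta$, and then $a^*$ is pulled. So $q_{a^*}\ge c\eta/\bar\delta$. By (8),
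$$I\ge q_{a^*}\bar\delta^2\ge c\eta\bar\delta\ge c\eta\Delta/\sqrt\Lambda.\qquad∎$$

### A.6 Proof of Lemma 4.6

**Good histories.** Run $\mathrm{TS}(\Pi^\infty,\nu)$, and let $U_t(g)=\prod_{i\le t}\ell_i(g(x_i)-h(x_i))$. Since $\mathbb E\ell_t(v)^2\le e^{(2\beta^2-\beta)v^2}\le1$, both $\Pi[U_t^2]$ and $\Pi^\infty[U_t^2]$ are nonnegative supermartingales. So is
$$\exp\Big(-\sum_{i\le t}\big(\xi_i\bar u_i+\bar u_i^2/2\big)\Big),\qquad\bar u_i=Q[u_{x_i}].$$
By Ville's inequality and Lemma 4.1, with probability at least $1-4/T$, all three stay at most $T$ and $\mathcal G_T$ holds. The bound on the third gives $Q[\log U_t]\ge-\beta(Q[D]+\log T)$. By (4), it follows that $\pi[U_t]\ge e^{-\kappa-1}$.

Fix a history of length $t<T$ on which these bounds and $\mathcal G_t$ hold, and write $U=U_t$. We show that the two algorithms have nearly the same law for their next arm. All remaining expectations are over the priors.

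**A nonnegative expansion.** For fixed $f$ and each pulled context $x$, define
$$\alpha_x=w_{t,x}(u_x),\quad \omega_x=w_{t,x}(u_x+\zeta(x)),\quad \lambda_x=\Big(1-\frac{\omega_x}{\alpha_x}\Big)_+,\quad \theta_x=\Big(1-\frac{\alpha_x}{\omega_x}\Big)_+.$$
On $[-6,6]$ we have $|(\log w_{t,x})'|\le\beta(\nu\sqrt{n_{t,x}}+6n_{t,x})\le n_{t,x}$. Hence $\lambda_x$ and $\theta_x$ are at most $\min\{1,n_{t,x}|\zeta(x)|\}$. With $\Sigma=\Lambda\eta T$, this gives, for every $f$,
$$\sum_x\mathbb E\lambda_x\le\Sigma,\qquad\sum_x\mathbb E\theta_x\le\Sigma,\qquad\mathbb E\lambda_x\le\tfrac14.$$
In particular, $\prod_x(1-\mathbb E\lambda_x)\ge e^{-2\Sigma}$.

Since $\omega_x(1-\theta_x)=\alpha_x(1-\lambda_x)$, we can write $U=\sum_SU^S$. The sum runs over sets of pulled contexts, and
$$U^S=U\prod_{x\in S}\theta_x\prod_{x\notin S}(1-\theta_x)=\prod_{x\in S}\omega_x\theta_x\prod_{x\notin S}\alpha_x(1-\lambda_x)\ \ge0.$$
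The term $S=\emptyset$ shows that
$$Z:=\Pi^\infty[U]\ge e^{-2\Sigma}\,\pi[U]\ge e^{-2\Sigma-\kappa-1}.$$
Let $j=\lfloor(N-K)/2\rfloor$ and $\varepsilon=\Sigma^j/j!$. Let $E_i$ denote the $i$-th elementary symmetric polynomial.

**Large sets.** The ratio $\sum_{|S|\ge j}U^S/U$ is the probability that independent Bernoulli variables with means $\theta_x$ have at least $j$ successes. It is at most $\min\{1,E_j(\theta)\}\le\sqrt{E_j(\theta)}$. Under either prior, $\mathbb E\,E_j(\theta)\le\varepsilon$. By Cauchy–Schwarz, these sets contribute at most $\sqrt{T\varepsilon}$ to the expectation of $U$.

**Small sets.** Let $|S|<j$, and let $\mathcal B$ be an event determined by the values of $g$ at the contexts of round $t+1$. Let $S'$ be the union of $S$ and these contexts. Condition on $f$ and on $\zeta$ restricted to $S'$. These have the same law under both priors, and the remaining offsets are still $j$-wise independent with law $\rho$.

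After this conditioning, $U^S\mathbf 1_{\mathcal B}$ is a nonnegative constant times $\prod_{x\notin S'}(1-\lambda_x)$. The Bonferroni inequalities give
$$\Big|\prod_{x\notin S'}(1-\lambda_x)-\sum_{i<j}(-1)^iE_i(\lambda)\Big|\le E_j(\lambda),$$
where $\lambda=(\lambda_x)_{x\notin S'}$. So the two conditional expectations of the product differ by at most $2\varepsilon$. Under $\Pi^\infty$ this conditional expectation is at least $e^{-2\Sigma}$. Therefore
$$\big|\Pi[U^S\mathbf 1_{\mathcal B}]-\Pi^\infty[U^S\mathbf 1_{\mathcal B}]\big|\le2\varepsilon e^{2\Sigma}\,\Pi^\infty[U^S].$$

**Coupling.** Summing over all $S$ yields
$$\big|\Pi[U\mathbf 1_{\mathcal B}]-\Pi^\infty[U\mathbf 1_{\mathcal B}]\big|\le\Big(2\varepsilon e^{2\Sigma}+2\sqrt{T\varepsilon}\,e^{2\Sigma+\kappa+1}\Big)Z.$$
We have $j\ge C(\Sigma+\kappa)$ and $\Sigma\ge\Lambda$. For $C$ large, $\varepsilon\le(e\Sigma/j)^j\le e^{-j}$, and the right side is at most $Z/(4T^2)$.

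Apply this bound to $\mathcal B$ and to the whole space. The two posterior probabilities of $\mathcal B$ then differ by at most $T^{-2}$, so the laws of the next arm are within $T^{-2}$ in total variation. Couple the arms maximally, and use the same rewards while the histories agree. They ever separate with probability at most $4/T+T\cdot T^{-2}=5/T$. ∎

### A.7 Proof of Lemma 4.7

Let $l=\lceil\log_2(8T)\rceil$ and $b=\max\{d,2l+3\}$. Identify the cube with a subset of the field $\mathbb F_{2^b}$. A uniformly random polynomial of degree less than $N$ has $N$-wise independent uniform values. It uses $Nb$ random bits, and Horner's rule evaluates it with $O(Nb^2)$ Boolean gates.

Convert a value into an offset as follows. Read a sign bit, two switch bits and a block of $l$ bits. If the first $1$ in the block is in position $i+1$, use $i$ further bits to select an integer $j\in[2^i,2^{i+1})$. Output $\pm j\eta$ if both switch bits are $1$, the block is nonzero, and $j\le4/\eta$. Otherwise output $0$.

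Each admissible signed value has probability $\frac12\cdot\frac14\cdot2^{-(i+1)}\cdot2^{-i}=4^{-i}/16$, so the output has law $\rho$. The conversion uses $O(b^2)$ gates. The output is a linear combination of the binary digits of its positive and negative parts.

On bits, $\mathrm{AND}(a,a')=\mathrm{ReLU}(a+a'-1)$ and $\mathrm{NOT}(a)=1-a$. The circuit is therefore a ReLU network of size $O(Nb^2)$, whose only random parameters are $Nb$ independent binary biases. When these all vanish, it computes the zero function. ∎
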